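# Sharp Complexity Bounds for a Noninterior Path-Following Method on Positive-Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Xu gave two complexity bounds for their noninterior path-following method and asked how the two are related. Let $M$ be symmetric of order $n$ with eigenvalues in $[1/K,K]$, and let their P-matrix constant satisfy $l(M)\ge 1/L$. For a fixed neighborhood, their bounds are $\mathcal O(L^2)$ and $\mathcal O(nK^2)$ Newton iterations per constant-factor reduction of the smoothing parameter. We show that both can be replaced by $\mathcal O(\Gamma)$, where

$$\Gamma=\min\{L^2,\;KL\log_2(1+n/L)\}.$$

We then construct symmetric positive-definite problems and initial points for which one such reduction takes $\Omega(\Gamma)$ iterations, under every damping rule that keeps the iterates in the neighborhood. This lower bound holds when $10\le K\le L$ and either $n\ge L^3$ or $\log_2n\le K\le2^{n^{1/3}}$. For all $n$ and $10\le K\le L$, we also determine the best constant in the $\infty$-norm global error bound, up to an absolute factor.

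**Key Words.** Linear complementarity, noninterior path-following methods, lower complexity bounds, error bounds.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for $(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

The method of Burke and Xu (Ref. 1) applies damped Newton steps to the Chen–Harker–Kanzow–Smale map $\Phi_\mu$, whose components are

$$\Phi_\mu(x,y)_i=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}.$$

It decreases $\mu$ while keeping the iterates in

$$\mathcal N(\beta,\mu)=\{(x,y):y=Mx+q,\ \|\Phi_\mu(x,y)\|_\infty\le\beta\mu\}.$$

We assume throughout that $\beta\ge1$. Corollary 4.1 of Ref. 1 uses $\beta=4$.

For a P-matrix $M$, let $l(M)$ be the least value of the Mathias–Pang constant $\min_{\|x\|_\infty=1}\max_ix_i(Px)_i$ (Ref. 2) over all principal pivotal transforms $P$ of $M$. For fixed $\beta$, Theorem 4.1 of Ref. 1 bounds the number of iterations needed to reach $\|\min\{x,y\}\|_\infty\le\epsilon$ by $\mathcal O(L^2)$ times a logarithm, where $L=1/l(M)$. If $M$ is symmetric with eigenvalues in $[1/K,K]$, Theorem 5.4 of Ref. 1 gives the coefficient $\mathcal O(nK^2)$ instead. That paper ends by asking how these bounds are related.

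We show that both are consequences of one bound, with coefficient

$$\Gamma(n,K,L)=\min\{L^2,\;KL\log_2(1+n/L)\}.\tag{1}$$

The function $\Gamma$ is nondecreasing and concave in $n$, and for $n,K,L\ge1$,

$$1\le\Gamma(n,K,L)\le\min\{L^2,2nK\}.\tag{2}$$

We also show that, for fixed $\beta$, this coefficient is optimal when $10\le K\le L$ and either $n\ge L^3$ or $\log_2n\le K\le2^{n^{1/3}}$. Thus $nK^2$ can be improved to $nK$, whereas $L^2$ is attained, even by symmetric matrices. The logarithm in (1) is necessary. For eigenvalues in $[1/10,10]$ and $n\ge L^3$, the worst case has order $L\min\{L,\log n\}$. The lower bounds concern a constant-factor reduction of $\mu$ from a specially chosen initial point.

Other smoothing algorithms for monotone problems were analyzed by Hotta, Inaba, and Yoshise (Ref. 3). Dai, Diao, Liu, and Zhang (Ref. 4) recently obtained a polynomial bound for symmetric cone programming, using a different neighborhood. For interior-point methods, Ma, Végh, and Vladu (Ref. 5) improved the dependence on the handicap of $M$. These results do not cover the method of Ref. 1. The closest lower bound that we know is that of Dussault, Frappier, and Gilbert (Ref. 6), who show that a globalized Newton-min method may need $n$ iterations on a symmetric positive-definite problem. Error bounds of the type considered below go back to Mathias and Pang (Ref. 2) and to Chen and Xiang (Ref. 7).

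Our proofs use three known devices. The first is the absolute value form of the LCP; see Ref. 8. The second is repeated folding, which underlies the exponential pivoting examples of Murty and Fathi (Refs. 9–10) and appears as an iterated tent map in Ref. 11. The third is replication, which was applied to constraints in Ref. 12 to bend the central path.

Section 2 proves the basic estimate and derives an error bound from it. Section 3 gives the upper complexity bound. In Section 4, we construct the extremal matrices and show that the error bound is sharp. Section 5 gives the lower complexity bound. The letter $c$ denotes positive absolute constants, not always the same.

## 2. Global Error Bound

Let $M$ be positive definite, not necessarily symmetric, and set

$$B=(I-M)(I+M)^{-1}.$$

Then $\|B\|_2<1$, and $v=Mu$ if and only if $u-v=B(u+v)$. Define

$$K(M)=\frac{1+\|B\|_2}{1-\|B\|_2},\qquad L(M)=\frac1{l(M)}.$$

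For symmetric $M$, we have $K(M)=\max\{\lambda_{\max}(M),1/\lambda_{\min}(M)\}$. Let $\mathcal M(n,K,L)$ be the set of positive-definite matrices of order at most $n$ with $K(M)\le K$ and $L(M)\le L$. In proving upper bounds, we may take the order to be $n$.

For $M\in\mathcal M(n,K,L)$, we have $1-\|B\|_2^2\ge4K/(K+1)^2\ge1/K$. Hence,

$$\|w\|_2^2\le K\big(\|w\|_2^2-\|Bw\|_2^2\big),\qquad w\in\mathbb R^n,\tag{3}$$

and the same holds for $B^T$.

Call a pair $(z,w)$ *admissible* if $z=Bw$ and $w_j^2\le z_j^2+1$ for all $j$.

**Lemma 2.1.** $L(M)$ is the maximum of $(|z_i|+|w_i|)^2$ over all admissible pairs and all $i$.

**Proof.** The pivotal transform on an index set $\alpha$ maps $(v_\alpha,u_{\bar\alpha})$ to $(u_\alpha,v_{\bar\alpha})$, where $v=Mu$. Minimizing first over $\alpha$ gives

$$l(M)=\min_{u\ne0}\ \max_j\,u_jv_j/\|(u,v)\|_\infty^2.\tag{4}$$

Put $u=w+z$ and $v=w-z$. Then $u_jv_j=w_j^2-z_j^2$ and $\max\{|u_j|,|v_j|\}=|z_j|+|w_j|$. The claim follows by homogeneity. □

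**Remark 2.1.** For symmetric $M$, taking eigenvectors in (4) gives $K(M)\le L(M)$. Relations (39) and (56) of Ref. 1 give $L(M)\le nK(M)$.

The next lemma is the source of the logarithm in (1). In the rest of this section, $M\in\mathcal M(n,K,L)$ and $D=\operatorname{diag}(d_j)$ with $|d_j|\le1$.

**Lemma 2.2.** Suppose that $|g^T(w-Dz)|\le\sqrt L$ for every admissible pair. Number the indices so that $|g_1|\ge\dots\ge|g_n|$, and put $a_k=2^k|g_{2^k}|$ for $1\le2^k\le n$. Then,

$$\|g\|_1\le L,\qquad\sum_ka_k^2\le1376\,KL.$$

**Proof.** Changing the signs of $g_j$, $w_j$, $d_j$, and column $j$ of $B$ preserves the hypothesis, the norm of $B$, and the bound $|z_i|+|w_i|\le\sqrt L$ on admissible pairs. We use nothing else, so we may assume that $g\ge0$.

For any 1-Lipschitz functions $\psi_j$, the contraction principle gives a solution of

$$z=Bw,\qquad w_j=\psi_j(z_j),\quad j=1,\dots,n.\tag{5}$$

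Let $(z,w)$ be the solution for $\psi_j(t)=\sqrt{t^2+1}$, and put $v=w-Dz$. This pair is admissible, so

$$g^Tv\le\sqrt L,\qquad v_j\ge w_j-|z_j|=1/(w_j+|z_j|)\ge1/\sqrt L.\tag{6}$$

Hence, $\|g\|_1\le L$.

Next, we show that few of the $v_j$ can be small. Fix $m\le n$ and $0<\nu\le\bar\nu:=(32K)^{-1/2}$, and let $S=\{j\le m:v_j\le\nu\}$. We claim that

$$|S|\,g_m\le86K\sqrt L\,\nu.\tag{7}$$

For $j\in S$, we have $d_jz_j=w_j-v_j>0$. Also $2|z_j|+1\ge1/\nu$ by (6), and $\nu\le1/4$, so $|z_j|\ge3/(8\nu)$.

Put $\delta=1/(32K\nu)$, so that $\nu\le\delta\le1/(8\nu)$. Let $(z',w')$ solve (5) with

$$\psi_j(t)=\begin{cases}\min\{\sqrt{t^2+1},\ d_jt+v_j\},&j\notin S,\\ \max\{-|t|,\ d_jt-\delta\},&j\in S.\end{cases}$$

This pair is admissible. The vector $v'=w'-Dz'$ satisfies $v'_j\le v_j$ for $j\notin S$, and $-\delta\le v'_j\le0$ for $j\in S$.

For $j\notin S$, we have $w_j=\psi_j(z_j)$, and so $|w'_j-w_j|\le|z'_j-z_j|$. For $j\in S$, we have $|v_j'-v_j|\le2\delta$, and so $|w'_j-w_j|\le|z'_j-z_j|+2\delta$. Therefore, (3) gives

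$$\|w'-w\|_2^2\le4K\delta\sum_{j\in S}|w'_j-w_j|.$$

By the Cauchy–Schwarz inequality,

$$\|z'-z\|_2\le\|w'-w\|_2\le4K\delta\sqrt{|S|}=\sqrt{|S|}/(8\nu).$$

Thus, at least $3|S|/4$ indices $j\in S$ satisfy $|z'_j-z_j|\le1/(4\nu)$. For these indices, $d_jz'_j>0$ and $|z'_j|\ge1/(8\nu)\ge\delta$, whence $v'_j=-\delta$. Consequently,

$$-\sqrt L\le g^Tv'\le\sqrt L-(3/4)|S|\,g_m\delta,$$

which proves (7).

Finally, for each $k$ with $a_k>0$, apply (7) with

$$m=2^k,\qquad\nu=\nu_k:=\min\{\bar\nu,\ a_k/(344K\sqrt L)\}.$$

Then $|S|\le m/4$, so at least $m/4$ of the indices $m/2<j\le m$ have $v_j>\nu_k$. These indices contribute at least $a_k\nu_k/4$ to $g^Tv$. The ranges of $j$ are disjoint, so (6) gives

$$\sum_ka_k\nu_k\le4\sqrt L.$$

If $\nu_k=\bar\nu$, then $a_k\nu_k\ge344K\sqrt L\,\bar\nu^2>4\sqrt L$, which is impossible. Hence, $\nu_k=a_k/(344K\sqrt L)$ for every such $k$, and the lemma follows. □

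**Theorem 2.1.** If $z=Bw$, then for every $i$,

$$|z_i|\le54\,\Gamma(nK,K,L)^{1/2}\,\|w-Dz\|_\infty,\tag{8}$$

$$\sqrt{1-d_i^2}\;|z_i|\le54\,\Gamma(n,K,L)^{1/2}\,\|w-Dz\|_\infty.\tag{9}$$

**Proof.** Take $(\tau,\vartheta)=(1,K)$ for (8), and $(\tau,\vartheta)=(\sqrt{1-d_i^2},1)$ for (9). Let $e_i$ be the $i$th unit vector, and solve

$$g=B^Tp,\qquad p=Dg+\tau e_i.$$

Whenever $z=Bw$, we have

$$g^T(w-Dz)=(p-Dg)^Tz=\tau z_i.$$

So it suffices to bound $\|g\|_1$. By Lemma 2.1, the vector $g$ satisfies the hypothesis of Lemma 2.2.

In the first case, $\|p\|_2\le1/(1-\|B\|_2)\le K$. In the second case, (3) gives

$$\|p\|_2^2/K\le(d_ig_i+\tau)^2-g_i^2=1-(\tau g_i-d_i)^2\le1.$$

In both cases, $\|g\|_2^2\le K\vartheta$.

Put $J=L/\vartheta$. If $n\le J$, then

$$\|g\|_1^2\le nK\vartheta=KL(n/J)\le KL\log_2(1+n/J).$$

If $n>J$, order $g$ as in Lemma 2.2, and let $r\ge0$ be the least integer with $2^r>J$. There are at most $2J$ indices $j<2^r$, and they contribute at most $\sqrt{2KL}$ to $\|g\|_1$. The remaining indices contribute at most $\sum_{k\ge r}a_k$. This sum has at most $1+\log_2(n/J)\le2\log_2(1+n/J)$ terms. By Lemma 2.2,

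$$\|g\|_1\le\big(\sqrt2+\sqrt{2752}\big)\,[KL\log_2(1+n/J)]^{1/2}.$$

Together with $\|g\|_1\le L$, this gives $\|g\|_1\le54\,\Gamma(n\vartheta,K,L)^{1/2}$. □

From now on, we describe a point $(x,y)$ by $z=x-y$ and $w=x+y$. Note that $z-Bw$ is constant on the affine set $y=Mx+q$, and that $w-|z|=2\min\{x,y\}$.

**Corollary 2.1.** Let $M\in\mathcal M(n,K,L)$, and let $(x^*,y^*)$ solve LCP$(q,M)$. If $y=Mx+q$, then

$$\|(x,y)-(x^*,y^*)\|_\infty\le109\,\Gamma(nK,K,L)^{1/2}\,\|\min\{x,y\}\|_\infty.$$

**Proof.** Choose $D$ with $|z|-|z^*|=D(z-z^*)$. Since $w^*=|z^*|$,

$$(w-w^*)-D(z-z^*)=2\min\{x,y\}.$$

The left side of the claimed inequality is therefore at most $\|z-z^*\|_\infty+\|\min\{x,y\}\|_\infty$. Now apply (8). □

## 3. Upper Complexity Bound

Put $f_\mu(t)=\sqrt{t^2+4\mu^2}$. The residual $h=\Phi_\mu(x,y)$ has components $h_i=w_i-f_\mu(z_i)$. For $\mu>0$, the Newton direction at a point with $y=Mx+q$ is the unique solution of

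$$\Delta z=B\Delta w,\qquad\Delta w-D\Delta z=-h,\qquad d_i=f_\mu'(z_i).\tag{10}$$

After a step of length $\lambda$, the $i$th component of $\Phi_\mu$ equals

$$(1-\lambda)h_i-\rho_\mu(z_i,\lambda\Delta z_i),\tag{11}$$

where

$$\rho_\mu(t,\delta)=f_\mu(t+\delta)-f_\mu(t)-f_\mu'(t)\delta\ge0.$$

We also use the inequality $|f_\mu(t)-f_{\mu'}(t)|\le2|\mu-\mu'|$.

**Algorithm 3.1.** See Ref. 1. Fix $\alpha_1,\alpha_2,\sigma_1\in(0,1)$ and $\sigma_2\in(0,1]$. Start from $(x^0,y^0)\in\mathcal N(\beta,\mu_0)$, and repeat the following steps while $\mu_k>0$.

Step 1. Solve (10) at $(x^k,y^k)$ with $\mu=\mu_k$.

Step 2. Obtain $(x^{k+1},y^{k+1})$ by taking the largest step $\lambda_k\in\{1,\alpha_1,\alpha_1^2,\dots\}$ for which
$$\|\Phi_{\mu_k}(x^{k+1},y^{k+1})\|_\infty\le(1-\sigma_1\lambda_k)\|\Phi_{\mu_k}(x^k,y^k)\|_\infty.$$

Step 3. Set $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$, with the largest $\gamma_k\in\{1,\alpha_2,\alpha_2^2,\dots\}$ for which $(x^{k+1},y^{k+1})\in\mathcal N(\beta,\mu_{k+1})$.

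The analysis in Ref. 1 bounds the whole Newton direction. However, a component of $\Delta z$ matters only to the extent that $f_\mu$ is curved there, and the weight in (9) accounts for this.

**Lemma 3.1.** Let $M\in\mathcal M(n,K,L)$ and $C=54\,\Gamma(n,K,L)^{1/2}$. A Newton step of length $\lambda\le1/(\beta C)$ from a point of $\mathcal N(\beta,\mu)$ with residual $h$ produces a residual of $\infty$-norm at most

$$(1-\lambda+2\beta C^2\lambda^2)\|h\|_\infty.$$

**Proof.** Write $f=f_\mu(z_i)$ and $\delta=\lambda\Delta z_i$. Since $\sqrt{1-d_i^2}=2\mu/f$, inequality (9) gives

$$|\delta|\le\lambda C\|h\|_\infty f/(2\mu)\le f/2.$$

Between $z_i$ and $z_i+\delta$, we then have $f_\mu\ge f/2$, and so $f_\mu''=4\mu^2/f_\mu^3\le32\mu^2/f^3$. Using $f\ge2\mu$, we obtain

$$\rho_\mu(z_i,\delta)\le16\mu^2\delta^2/f^3\le4\lambda^2C^2\|h\|_\infty^2/f\le2\beta C^2\lambda^2\|h\|_\infty.$$

Now use (11). □

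**Theorem 3.1.** Let $M\in\mathcal M(n,K,L)$ and $0<\epsilon\le\mu_0$. Algorithm 3.1 reaches $\|\min\{x,y\}\|_\infty\le\epsilon$ within

$$\mathcal O\big(\beta\,\Gamma(n,K,L)\log[(1+\beta/2)\mu_0/\epsilon]\big)$$

iterations. The implied constant depends only on $\alpha_1,\alpha_2,\sigma_1,\sigma_2$.

**Proof.** Given Lemma 3.1, we can argue as in Section 3 of Ref. 1. Step 2 accepts every $\lambda\le(1-\sigma_1)/(2\beta C^2)$, so

$$\lambda_k\ge\bar\lambda:=\alpha_1(1-\sigma_1)/(2\beta C^2).$$

For $0\le\theta\le\bar\theta:=\sigma_1\bar\lambda\beta/(2+\beta)$, it follows that

$$\|\Phi_{(1-\theta)\mu_k}(x^{k+1},y^{k+1})\|_\infty\le[(1-\sigma_1\bar\lambda)\beta+2\theta]\mu_k\le\beta(1-\theta)\mu_k.$$

Hence, $\mu_{k+1}\le(1-\min\{\sigma_2,\alpha_2\bar\theta\})\mu_k$. It remains to note that $\|\min\{x^k,y^k\}\|_\infty\le(1+\beta/2)\mu_k$. □

## 4. Symmetric Positive-Definite Examples

Every symmetric $B$ with $\|B\|_2<1$ comes from a symmetric positive-definite matrix, namely $M=(I-B)(I+B)^{-1}$. We build $B$ by replication.

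Partition the indices into groups, and let $Q$ be a matrix indexed by the groups such that

$$|G|\,Q_{GG'}=|G'|\,Q_{G'G}.\tag{12}$$

Set $B_{ij}=Q_{GG'}/|G'|$ for $i\in G$ and $j\in G'$. Then $B$ is symmetric. The vector $Bw$ is constant on groups and is obtained by applying $Q$ to the group averages of $w$. Thus, $\|B\|_2$ is the spectral radius of $Q$.

The group averages of an admissible pair satisfy $w_G^2\le z_G^2+1$. If these inequalities and $z=Qw$ imply $\|z\|_\infty\le\zeta$, then Lemma 2.1 gives

$$L(M)\le(2\zeta+1)^2.\tag{13}$$

Our basic component is a chain of $T$ groups, each one quarter as large as the preceding one. Let $\kappa\ge5$ and $\eta=1/\kappa$. For a sequence $w_0=0,w_1,\dots,w_{T+1}$, define

$$(Hw)_t=4\eta\,w_{t-1}+(1-5\eta)w_t+\eta\,w_{t+1},\qquad1\le t\le T.$$

The sequence with $w_t=2^t$ for $t\ge1$ satisfies

$$(Hw)_t\le(1-\eta)w_t.\tag{14}$$

A uniform residual displaces the chain by order $\kappa T$, while admissible vectors grow only to order $\sqrt{\kappa T}$.

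**Lemma 4.1.**

(i) If $w_t-(Hw)_t\ge1$ for $1\le t\le T$ and $w_{T+1}\ge0$, then $w_T\ge\kappa T/6$.

(ii) If $w_t^2\le(Hw)_t^2+1$ for $1\le t\le T$, then
$$\max_{t\le T}|w_t|\le\sqrt{\kappa T/3}+|w_{T+1}|/2.$$

**Proof.** Since $H$ takes convex combinations, it obeys the discrete maximum principle: if $u\ge Hu$, $u_0=0$, and $u_{T+1}\ge0$, then $u\ge0$. The sequence $u_t=\kappa t/3$ satisfies $u-Hu=1$. The sequence $\chi_t=(4^t-1)/(4^{T+1}-1)$ satisfies $\chi=H\chi$, $\chi_{T+1}=1$, and $\chi_t\le1/4$ for $t\le T$.

In (i), we obtain $w_t\ge(\kappa/3)[t-(T+1)\chi_t]$, which is at least $\kappa T/6$ at $t=T$. In (ii), convexity gives $w_t^2-(H(w^2))_t\le1$. Hence, $w_t^2\le\kappa t/3+\chi_tw_{T+1}^2$. □

The following lemma selects the length and the width of the chain.

**Lemma 4.2.** Let $10\le K\le L$, $L\ge1500$, and $\kappa=\min\{K/2,L/300\}$. For every real $n'\ge4$, there are integers $T,m\ge1$ such that

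$$m4^T\le n',\qquad T\max\{m,\kappa\}\le L/300,$$

$$mT\ge c\min\{n',L\},\qquad T^2m\kappa\ge c\,\Gamma(n',K,L).$$

If $n'\ge4\kappa$, then also $m\ge\kappa/2$.

**Proof.** Put $L'=L/300$ and

$$T=\max\{1,\lfloor\min\{L'/\kappa,\ \log_4(n'/L')\}\rfloor\},\qquad m=\lfloor\min\{L'/T,\ n'/4\}\rfloor.$$

Then $T\kappa\le L'$ and $mT\le L'$. We have $m4^T\le n'$, because $m\le n'/4$ if $T=1$, and $4^T\le n'/L'$ otherwise. Also, $m\ge\frac12\min\{L'/T,n'/4\}$, which gives the lower bounds on $mT$ and $m$. Finally, $\kappa\ge K/300$ and

$$T\kappa\ge\max\{\kappa,\ \tfrac12\min\{L',\ \kappa\log_4(n'/L')\}\}.$$

If $n'\le L$, then $(mT)(T\kappa)\ge cn'K$, and we use (2). If $n'>L$, then $mT\ge cL$ and $T\kappa\ge c\min\{L,K\log_2(1+n'/L)\}$. □

The chain alone shows that Corollary 2.1 is sharp, already for $q=0$.

**Theorem 4.1.** For all $n\ge1$ and $10\le K\le L$, there are a symmetric $M\in\mathcal M(n,K,L)$ and a vector $x\ne0$ such that

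$$\|x\|_\infty\ge c\,\Gamma(nK,K,L)^{1/2}\,\|\min\{x,Mx\}\|_\infty.$$

**Proof.** If $n<24$ or $L<1500$, then $\Gamma(nK,K,L)=\mathcal O(K^2)$, and we take $M=[1/K]$ and $x=1$.

Otherwise, apply Lemma 4.2 with $n'=n\kappa/6$, and put $m'=\lceil m/\kappa\rceil\le3m/\kappa$. Take groups $t=1,\dots,T$ of sizes $m'4^{T+1-t}$, and one further group of size one. Write the value of $w$ on this last group as $\sqrt{m'}\,w_{T+1}$. Using the chain of length $T+1$ with $w_{T+2}=0$, define $Qw$ to be $(Hw)_t$ on group $t\le T$ and $\sqrt{m'}\,(Hw)_{T+1}$ on the last group.

Condition (12) holds, and the order of $M$ is at most $2m'4^T\le n$. The matrix $Q$ is nonnegative, so (14) gives $\|B\|_2\le1-\eta$. Thus, $K(M)\le2\kappa\le K$. By Lemma 4.1(ii), admissible pairs satisfy $\|z\|_\infty\le\sqrt{m'\kappa T}$. Hence, (13) gives $L(M)\le9m'\kappa T\le27mT\le L$.

Let $w$ be constant on groups and $z=Bw$, with $w-z$ equal to one on the first $T$ groups and to zero on the last. The Neumann series shows that $w,z\ge0$. For $x=(w+z)/2$, we have $Mx=(w-z)/2$, so $\|\min\{x,Mx\}\|_\infty=1/2$.

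The last equation reads $w_{T+1}=4w_T/5$. By Lemma 4.1(i), the last component of $x$ is at least $(2/15)\sqrt{m'}\,\kappa T$. Finally,

$$m'\kappa^2T^2\ge T^2m\kappa\ge c\,\Gamma(n\kappa/6,K,L).$$

By concavity, $\Gamma(n\kappa/6,K,L)\ge\Gamma(nK,K,L)/1800$. □

To obtain a slow problem, we attach $F$ folds to the chain. Let $T,m\ge1$ and $F\ge0$ be integers with

$$(2F+2)^2\le mT,\tag{15}$$

and put $A=\sqrt{m/\kappa}$. We use one of two choices of parameters:

$$\text{(I)}\quad s=1,\ \ a=1-\max\{\eta,\,1/(2F+2)\};\qquad\qquad\text{(II)}\quad s=2,\ \ a=1.$$

Take chain groups $t=1,\dots,T$ of sizes $2ms^F4^{T-t}$. For $j=0,\dots,F$, take two groups $(j,+)$ and $(j,-)$, each of size $s^{F-j}$. Denote the values of $w$ on these two groups by $w_j^\pm$, and set

$$P_j=(w_j^++w_j^-)/2,\qquad R_j=(w_j^+-w_j^-)/2,\qquad R_{F+1}=0.$$

Define $z=Qw$ by

$$\begin{aligned}z_t&=(Hw)_t,\quad\text{with }w_{T+1}:=R_0/A,&&1\le t\le T,\\ z_0^\pm&=\pm Aw_T+(a/s)R_1,\\ z_j^\pm&=\pm aP_{j-1}+(a/s)R_{j+1},&&1\le j\le F.\end{aligned}\tag{16}$$

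**Lemma 4.3.** Equations (16) define a symmetric positive-definite matrix $M$ of order at most $ms^F4^T$, with

$$\|B\|_2\le1-\eta,\qquad K(M)\le2\kappa,\qquad L(M)\le300\,T\max\{m,\kappa\}.$$

**Proof.** Condition (12) holds within the chain and between consecutive folds, because the size ratios are $4$ and $s$. Between group $T$ and group $(0,\pm)$, it reduces to $A^2=m\eta$. By (15), the order is at most

$$(2/3)ms^F4^T+(2F+2)s^F\le ms^F4^T.$$

In the variables $w_t,P_j,R_j$, the matrix $Q$ is block diagonal. For $j<F$, the block on $(P_j,R_{j+1})$ has eigenvalues $\pm a/\sqrt s$, and $a/\sqrt s\le1-\eta$. The block on $P_F$ is zero. The remaining block is nonnegative and maps $(w_1,\dots,w_{T+1})$ to $((Hw)_1,\dots,(Hw)_T,w_T)$. Testing it with $w_t=2^t$ and using (14) shows that its spectral radius is at most $1-\eta$. This proves the bounds on $\|B\|_2$ and $K(M)$.

Now take the group averages of an admissible pair, and put

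$$X=\max_{t\le T}|w_t|,\qquad Y=\max_j\max\{|P_j|,|R_j|\}.$$

Both $|P_j|$ and $|R_j|$ are at most

$$(|z_j^+|+|z_j^-|)/2+1=\max\{a|P_{j-1}|,\ (a/s)|R_{j+1}|\}+1,$$

where $a|P_{-1}|$ stands for $A|w_T|$. In case (I), this gives $Y\le\max\{AX,aY\}+1$. In case (II), induction on $j$ gives $Y\le\max\{AX,Y/2\}+F+1$. In both cases,

$$Y\le AX+2F+2\le AX+\sqrt{mT}.$$

Hence, $|w_{T+1}|\le X+\sqrt{\kappa T}$, and Lemma 4.1(ii) yields $X\le3\sqrt{\kappa T}$. It follows that $Y\le4\sqrt{mT}$. By (16), $\|z\|_\infty\le8\sqrt{T\max\{m,\kappa\}}$, and (13) completes the proof. □

## 5. Lower Complexity Bound

A *damped Newton sequence* is a sequence $(x^k,y^k)\in\mathcal N(\beta,\mu_k)$, with $\mu_k$ nonincreasing, in which the $k$th step is $\lambda_k$ times the direction (10) for $\mu=\mu_k$. The numbers $\lambda_k\in[0,1]$ and $\mu_k$ may be chosen in any way. The sequence stops if $\mu_k=0$. Algorithm 3.1 generates such a sequence for every choice of its parameters.

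In our example, the chain moves a long way as its residual is halved. The folds turn this motion into $2^F$ passages of one coordinate through the curved part of $f_\mu$. The linearization errors in that coordinate all have the same sign, and the neighborhood bounds their sum. This forces about $2^F$ steps per passage on average.

**Lemma 5.1.** Let $M$ be as in Lemma 4.3, put $\Lambda=T\sqrt{m\kappa}$, and assume that

$$(2/a)^F\le\Lambda/288.\tag{17}$$

There are $q$ and $(x^0,y^0)\in\mathcal N(\beta,1)$ such that every damped Newton sequence starting there with $\mu_0=1$ satisfies

$$\mu_k\ge1/4\quad\text{and}\quad\|\min\{x^k,y^k\}\|_\infty>1/8\tag{18}$$

for all $k<4^F/(12\beta)$.

**Proof.** *Step 1. The initial point.* Let $n$ be the order of $M$, and put

$$V=\beta\kappa\sqrt n,\qquad b=\beta+2,\qquad U_j=3b(2/a)^{F-j}-2b.$$

Then $U_F=b$ and $U_{j+1}\le a(U_j/2-b)$.

Call a point *mirrored* if it is constant on groups and has $z_j^\pm=\pm p_j$ and $w_j^\pm=P_j$ for some numbers $p_j,P_j$. Our initial point is the mirrored point given by

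$$z_t=8V,\quad w_t=8V+\beta,\qquad p_0=U_0,\quad P_j=f_1(p_j),\quad p_{j+1}=a(P_j-U_j/2).$$

Set $q=y^0-Mx^0$. The residual $\Phi_1$ lies in $[0,\beta]$ on the chain and vanishes on the folds. So the point belongs to $\mathcal N(\beta,1)$.

At a mirrored point, we can solve (10) as follows. First solve the chain equations with $\Delta w_{T+1}=0$. This is possible because the chain matrix is nonnegative with spectral radius less than one. Then, with $d_j$ and $h_j$ taken from group $(j,+)$, set

$$\Delta p_0=A\Delta w_T,\qquad\Delta P_j=d_j\Delta p_j-h_j,\qquad\Delta p_{j+1}=a\Delta P_j.$$

The resulting mirrored direction has all $\Delta R_j=0$. Since $f_\mu$ is even and $f_\mu'$ is odd, it satisfies all of (10). By uniqueness, it is the Newton direction. Hence, the whole polygonal path through the iterates is mirrored, and along it

$$p_0=U_0+A(w_T-w_T^0),\qquad p_{j+1}=a(P_j-U_j/2).\tag{19}$$

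Moreover, $z_t-z_t^0=(H(w-w^0))_t$, with boundary value zero at $T+1$.

*Step 2. Motion of the chain.* At the point with parameter $\lambda\in[0,\lambda_k]$ on the $k$th segment, put

$$\pi=(1-\lambda)\prod_{i<k}(1-\lambda_i).$$

Truncate the path at the first point where $\pi=1/2$, if there is one, and shorten the last $\lambda_k$ accordingly. On the truncated path, $\sum_k\lambda_k\le\ln2<1$.

By (10) and Lemma 4.3, every Newton direction satisfies

$$\|\Delta z\|_2\le\|\Delta w\|_2\le\kappa\|h\|_2\le V.$$

Therefore, $z_t\ge7V\ge35$ on the truncated path. For $r_t=w_t-z_t$, equation (10) gives

$$|\Delta r_t+r_t|=|f_\mu(z_t)-z_t-(1-d_t)\Delta z_t|\le2/z_t+2V/z_t^2\le1/8.$$

By induction over the segments,

$$|r_t-\pi\beta|\le1/8.\tag{20}$$

In particular, $r_t\ge3\beta/8$. At every iterate on the truncated path, we then have $\min\{x_t,y_t\}=r_t/2>1/8$ and $\beta\mu_k\ge r_t-2/35\ge\beta/4$. So (18) holds at these iterates.

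If $\pi$ never reaches $1/2$, we are done. Otherwise, let the truncated path consist of the segments $k=0,\dots,N-1$. It suffices to show that $N\ge4^F/(12\beta)$.

At the end of this path, (20) gives $r_t^0-r_t\ge3\beta/8$. Applying Lemma 4.1(i) to a multiple of $w^0-w$, and using (17) and $b\le3\beta$, we obtain

$$A(w_T^0-w_T)\ge\beta\Lambda/16\ge6b(2/a)^F\ge2U_0.$$

By (19), $p_0$ crosses the interval $[-U_0,U_0]$.

*Step 3. Folding.* Everywhere on the path,

$$-\beta\le P_j-|p_j|\le b.\tag{21}$$

The lower bound holds at the iterates, and it extends to the segments between them by concavity. The upper bound follows from (11) and $f_\mu(t)\le|t|+2$ for $\mu\le1$.

Consider one crossing of $[-U_j,U_j]$ by $p_j$. By (19) and (21), we have $p_{j+1}\ge U_{j+1}$ at both ends of the crossing, and $p_{j+1}\le-U_{j+1}$ where $p_j=0$. So $p_{j+1}$ crosses $[-U_{j+1},U_{j+1}]$ at least twice in that time. By induction, $p_F$ crosses $[-1,1]$ at least $2^F$ times.

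Let $\ell_k$ be the distance that $p_F$ travels inside $[-1,1]$ on the $k$th segment. We have shown that

$$\sum_{k<N}\ell_k\ge2^{F+1}.\tag{22}$$

*Step 4. Linearization errors.* Let $\rho_k$ be the remainder in (11) for group $(F,+)$ on the $k$th segment. For $|t|\le1$ and $1/4\le\mu\le1$,

$$f_\mu''(t)\ge4\mu^2/(1+4\mu^2)^{3/2}\ge1/6.$$

Since $f_\mu''\ge0$ everywhere, the integral form of the remainder gives $\rho_k\ge\ell_k^2/12$.

For $k<N$, let $\xi_k=P_F-f_{\mu_k}(p_F)$ at the $k$th iterate. Let $\xi_N=P_F-|p_F|$ at the end of the truncated path. With $\mu_N$ read as zero, (11) gives

$$\xi_{k+1}\le(1-\lambda_k)\xi_k-\rho_k+2(\mu_k-\mu_{k+1}).$$

Here $\xi_0=0$, and $\xi_k\ge-\beta$ for all $k\le N$. Summing over $k$, we obtain

$$\sum_{k<N}\rho_k\le\beta+\beta\sum_{k<N}\lambda_k+2\le4\beta.$$

By (22) and the Cauchy–Schwarz inequality,

$$4^{F+1}\le N\sum_{k<N}\ell_k^2\le48\beta N.\qquad\square$$

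It remains to choose the parameters.

**Theorem 5.1.** Let $\beta\ge1$, $10\le K\le L$, and $n\ge(\log_2K)^3$, and write $\Gamma=\Gamma(n,K,L)$. There are a symmetric $M\in\mathcal M(n,K,L)$, a vector $q$, and a point of $\mathcal N(\beta,1)$ such that every damped Newton sequence starting there with $\mu_0=1$ satisfies (18) for all

$$k<c\,\beta^{-1}\,\Gamma^{1-4/K}.$$

If $K\ge\log_2n$ or $n\ge L^3$, the same is true with $\Gamma$ in place of $\Gamma^{1-4/K}$.

**Proof.** Put $\omega=\min\{n,L\}$. If $\omega$ is bounded, then so is $\Gamma$, by (2) and $K\le2^{n^{1/3}}$. For small $c$, only $k=0$ is then at issue, and we take $M=[1]$, $q=0$, and $x^0=y^0=1$. So we may assume that $\omega$ exceeds a large absolute constant.

Apply Lemma 4.2 with $n'=n$. Then $\Lambda^2\ge c\Gamma$ and $\Lambda^2\ge mT\ge c\omega$, while $\Lambda\le L$ and $\Lambda^2\le m4^T\kappa\le nK$. Let $F$ be the largest integer with

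$$[2/(1-\eta)]^F\le\Lambda/576.$$

Then $0\le F\le\log_2\Lambda=\mathcal O(\omega^{1/3})$, so (15) holds. Use choice (I). By Lemma 4.3, $M\in\mathcal M(n,K,L)$.

Since $(1-1/(2F+2))^F\ge1/2$, we have $a^F\ge(1-\eta)^F/2$, and so (17) holds. Since $1-\eta\ge4^{-\eta}$, the maximality of $F$ gives

$$4^F\ge c\,\Lambda^{2(1-2\eta)}.$$

If $\eta=2/K$, this is at least $c\,\Gamma^{1-4/K}$. Otherwise $\eta=300/L$, so $\Lambda^{4\eta}\le L^{1200/L}=\mathcal O(1)$ and $4^F\ge c\Gamma$. Lemma 5.1 now gives the first claim. If $K\ge\log_2n$, then $\Gamma^{4/K}\le(2nK)^{4/K}=\mathcal O(1)$, which gives the second claim in this case.

Finally, let $n\ge L^3$, and apply Lemma 4.2 with $n'=n/L$. Since $(1+n'/L)^2\ge1+n/L$, we have $\Gamma(n',K,L)\ge\Gamma/2$, and so again $\Lambda^2\ge c\Gamma$. Use choice (II) with $F=\lfloor\log_2(\Lambda/288)\rfloor$. Then (17) holds. Also $2^F\le L$ and $mT\ge cL$, so (15) holds and the order of $M$ is at most $n'L=n$. Thus, $M\in\mathcal M(n,K,L)$ and $4^F\ge c\Gamma$, and Lemma 5.1 applies. □

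Fix $\beta$ and the parameters of Algorithm 3.1. Let $W(n,K,L)$ be the largest number of iterations that it takes to reach $\|\min\{x,y\}\|_\infty\le\mu_0/8$, over all symmetric $M\in\mathcal M(n,K,L)$, all $q$, and all initial points in $\mathcal N(\beta,\mu_0)$. By scaling, $W$ does not depend on $\mu_0$.

**Corollary 5.1.** Let $10\le K\le L$. If $n\ge L^3$ or $\log_2n\le K\le2^{n^{1/3}}$, then

$$W(n,K,L)=\Theta\big(\min\{L^2,\ KL\log_2(1+n/L)\}\big).$$

In particular:

(i) $W(n,K,nK)=\Theta(nK)$ for $\max\{10,\log_2n\}\le K\le2^{n^{1/3}}$.

(ii) $W(L,L,L)=\Theta(L^2)$ for large integers $L$.

(iii) $W(n,10,L)=\Theta(L\min\{L,\log n\})$ for $L\ge10$ and $n\ge L^3$.

**Proof.** Combine Theorems 3.1 and 5.1, and evaluate (1). □

By Remark 2.1, the choice $L=nK$ in (i) places no restriction on $l(M)$. So in that range, $nK$ is the optimal replacement for the coefficient $nK^2$ in Theorem 5.4 of Ref. 1. Part (ii) shows that the coefficient $L^2$ in Theorem 4.1 of Ref. 1 cannot be improved as a function of $l(M)$ alone. By (iii), this remains so for eigenvalues in $[1/10,10]$, although by Theorem 3.1 the dimension must then be exponential in $L$.

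When $K<\log_2n$ and $n<L^3$, the bounds of Theorems 3.1 and 5.1 differ by the factor $\Gamma^{4/K}$. We have not determined the optimal dependence on $\beta$. Nor have we shown that the cost $\Gamma$ can recur at every reduction of $\mu$, or that it occurs from the particular initial point $(0,q)$.

## References

1. Burke, J., and Xu, S., *Complexity of a Noninterior Path-Following Method for the Linear Complementarity Problem*, Journal of Optimization Theory and Applications, Vol. 112, pp. 53–76, 2002.
2. Mathias, R., and Pang, J. S., *Error Bounds for the Linear Complementarity Problem with a P-Matrix*, Linear Algebra and Its Applications, Vol. 132, pp. 123–136, 1990.
3. Hotta, K., Inaba, M., and Yoshise, A., *A Complexity Analysis of a Smoothing Method Using CHKS-Functions for Monotone Linear Complementarity Problems*, Computational Optimization and Applications, Vol. 17, pp. 183–201, 2000.
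4. Dai, Y. H., Diao, R., Liu, X. W., and Zhang, R. J., *Polynomial Iteration Complexity of a Path-Following Smoothing Newton Method for Symmetric Cone Programming*, arXiv:2604.04376, 2026.
5. Ma, H., Végh, L. A., and Vladu, A., *Newton Steps Are Faster for Linear Complementarity Problems*, arXiv:2611.07815, 2026.
6. Dussault, J. P., Frappier, M., and Gilbert, J. C., *A Lower Bound on the Iterative Complexity of the Harker and Pang Globalization Technique of the Newton-Min Algorithm for Solving the Linear Complementarity Problem*, EURO Journal on Computational Optimization, Vol. 7, pp. 359–380, 2019.
7. Chen, X., and Xiang, S., *Computation of Error Bounds for P-Matrix Linear Complementarity Problems*, Mathematical Programming, Vol. 106, pp. 513–525, 2006.
8. Mangasarian, O. L., and Meyer, R. R., *Absolute Value Equations*, Linear Algebra and Its Applications, Vol. 419, pp. 359–367, 2006.
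9. Murty, K. G., *Computational Complexity of Complementary Pivot Methods*, Mathematical Programming Study, Vol. 7, pp. 61–73, 1978.
10. Fathi, Y., *Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices*, Mathematical Programming, Vol. 17, pp. 335–344, 1979.
11. Telgarsky, M., *Benefits of Depth in Neural Networks*, Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539, 2016.
12. Deza, A., Nematollahi, E., and Terlaky, T., *How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds*, Mathematical Programming, Vol. 113, pp. 1–14, 2008.
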